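# Worst-case accuracy of the zero-entropy estimate for generalized minimum dominating sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica-symmetric theory estimates the relative size $\rho_*$ of a generalized minimum dominating set by the occupation density $\rho_0$ at which the entropy vanishes. We determine the worst-case error of this estimate over all edge-weighted graphs, in the limits of low and high density, when the theory is evaluated at its belief-propagation fixed points of lowest free energy. Every graph has $\rho_0\le\rho_*$. As $\rho_0\to0$, the ratio $\rho_*/\rho_0$ is at most $(1+o(1))\ln\ln(1/\rho_0)$, whereas linear programming can err by a logarithmic factor. As $\rho_0\to1$, the fraction of empty vertices is overestimated by a factor of at most $(2+o(1))\ln[1/(1-\rho_0)]$. For each fixed threshold in $(0,1]$ we construct text documents whose cosine-similarity graphs attain these bounds, leading constants included.

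## 1. Introduction

A dominating set of a graph contains, for each vertex, that vertex or one of its neighbors. Zhao, Habibulla and Zhou [1] studied the minimum dominating set (MDS) as the ground state of a spin glass. Xu and Zhou [2] extended this approach to weighted graphs, where each outside vertex must collect a threshold weight from the set. They predict the MDS size of a single graph from the zero of its replica-symmetric (RS) entropy, computed by belief propagation (BP). The underlying Bethe approximation is motivated by graphs with long loops. Their application, text summarization, produces graphs full of short loops.

The standard guarantees on arbitrary graphs come from linear programming [3–5]. For maximum degree $\Delta$, Chekuri and Quanrud [6] obtain the factor $\ln\Delta+\ln\ln\Delta+O(1)$, and the logarithm is necessary. Worst-case bounds for the Bethe approximation are known for certain partition functions, such as log-supermodular models [7] and permanents [8, 9]. The closest precedent for our question is the work of Amit, Linial and Matoušek [10]. They bound independent sets in random lifts by a first moment, which is a Bethe entropy [11]. They deduce that a typical lift of a graph with fractional chromatic number $\chi_f$ has chromatic number $\Omega(\chi_f/\log^2\chi_f)$.

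Here we find how far the prediction of [2] extends to arbitrary weighted graphs, taking the BP fixed point of lowest free energy at each temperature. At low density the worst-case error is a double logarithm, exponentially smaller than that of linear programming. This error cannot be reduced to leading order, even for sentence graphs or for graphs without short loops. We also obtain the sharp error at high density. The bounds are asymptotic and do not refine the numerical values reported in [2].

Section 2 defines the estimate and Sec. 3 puts it in variational form. Section 4 proves the error bounds by rounding and shows that they are sharp. Section 5 realizes the worst cases by text documents, and Sec. 6 lists open questions.

## 2. Constraints and the zero-entropy estimate

Let $G$ have $N$ vertices, and let $\partial j$ be the set of neighbors of $j$. Each edge $(i,j)$ carries non-negative weights $w_{i,j}$ and $w_{j,i}$. Fix $\theta>0$. A vertex is occupied ($c_j=1$) or empty ($c_j=0$). It is *satisfied* if $c_j=1$ or $\sum_{i\in\partial j}c_iw_{i,j}\ge\theta$. The least fraction of occupied vertices that satisfies every vertex is $\rho_*$. We call $G$ *unweighted* if all weights equal $\theta$.

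For $\beta>0$, let $\psi_j(c_j,c_{\partial j})$ equal $e^{-\beta c_j}$ if $j$ is satisfied and $0$ otherwise. The BP messages of [2] are probability distributions on pairs of states, and they obey

$$q_{j\to i}^{(c_j,c_i)}\ \propto\sum_{c_{\partial j\setminus i}}\psi_j\prod_{k\in\partial j\setminus i}q_{k\to j}^{(c_k,c_j)}.\tag{1}$$

A fixed point defines probability distributions

$$b_j=\frac{\psi_j}{z_j}\prod_{i\in\partial j}q_{i\to j}^{(c_i,c_j)},\qquad b_{ij}=\frac{q_{i\to j}^{(c_i,c_j)}q_{j\to i}^{(c_j,c_i)}}{z_{ij}}.\tag{2}$$

Its occupation, free energy and entropy densities are

$$\rho=\frac1N\sum_jb_j(c_j=1),\qquad f=-\frac1{\beta N}\Big[\sum_j\ln z_j-\sum_{(i,j)}\ln z_{ij}\Big],\qquad s=\beta(\rho-f).$$

Equation (1) may have several solutions. Let $f(\beta)$ be the lowest free energy density among them, and define

$$\rho_0=\sup_{\beta>0}f(\beta).\tag{3}$$

This is the rule of [2]: we show below that if a lowest fixed point has $s=0$, its density is $\rho_0$. Definition (3) also applies when the entropy jumps over zero or stays positive.

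We write $H$ for Shannon entropy and $h(x)=-x\ln x-(1-x)\ln(1-x)$. The function $h$ is concave and $h(x)\le x\ln(e/x)$.

## 3. Variational form of the mean field theory

### 3.1. Beliefs and fixed points

A *belief system* $b$ assigns to each vertex $j$ a distribution $b_j$ of $(c_j,c_{\partial j})$, supported on states that satisfy $j$. On each edge, $b_i$ and $b_j$ must induce the same distribution $b_{ij}$ of $(c_i,c_j)$. Put $x_j=b_j(c_j=1)$ and

$$\rho(b)=\frac1N\sum_jx_j,\qquad s(b)=\frac1N\Big[\sum_jH(b_j)-\sum_{(i,j)}H(b_{ij})\Big].$$

We call $N\rho(b)$ the *size* of $b$ and $Ns(b)$ its *total entropy*.

Yedidia, Freeman and Weiss [12] proved that, on a finite factor graph with strictly positive factors, the Bethe free energy attains its minimum at a BP fixed point. A limiting argument carries this over to our hard constraints.

**Lemma 1.** *Every fixed point of (1) gives, through (2), a belief system with the same $\rho$ and $s$. A lowest fixed point exists, and*

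$$f(\beta)=\min_b\,[\rho(b)-s(b)/\beta].\tag{4}$$

*Proof.* Give each edge a variable in $\{0,1\}^2$, and give each vertex $j$ a private variable $c_j$. For $0\le\epsilon\le1$, define a factor $\Psi_j$ on $c_j$ and the incident edge variables. It equals $\psi_j+\epsilon$ if these variables all assign the same state to $j$, and $\epsilon$ otherwise. The BP equation of this factor graph is (1) with $2\epsilon$ added to the right side. Its Bethe functional is

$$\Phi_\epsilon(b)=-\sum_j\mathbb E_{b_j}\ln\Psi_j-\sum_jH(b_j)+\sum_{(i,j)}H(b_{ij}).$$

On belief systems, $\Phi_\epsilon\le\Phi_0=N[\beta\rho(b)-s(b)]$.

Since $\psi_j$ is non-decreasing in the state of each neighbor, every fixed-point message has $q^{(c,1)}\ge q^{(c,0)}$. Hence $q^{(0,1)}+q^{(1,1)}\ge1/2$. The unnormalized $(1,1)$ entry of each message is therefore at least $e^{-\beta}2^{-N}$, while every entry is at most $3$. So all normalizing constants, including $z_j$ and $z_{ij}$, are bounded away from zero uniformly in $\epsilon$.

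At a fixed point, define beliefs by (2) with $\Psi_j$ in place of $\psi_j$. The BP equation says that $b_{ij}$ is a marginal of $b_j$. When these beliefs are substituted into $\Phi_\epsilon$, the logarithms of the messages cancel, leaving

$$\Phi_\epsilon=-\sum_j\ln z_j+\sum_{(i,j)}\ln z_{ij}.$$

For $\epsilon=0$ this proves the first assertion and the inequality $\ge$ in (4).

For $\epsilon>0$, the theorem of [12] gives a fixed point at which this expression is at most $\min\Phi_0$. Take a convergent subsequence as $\epsilon\to0$. By the uniform bounds, its limit is a fixed point of (1) with $\beta Nf\le\min\Phi_0$. ∎

Equation (4) gives

$$s(b)\ge0\quad\Longrightarrow\quad\rho_0\le\rho(b).\tag{5}$$

In particular, a lowest fixed point with $s=0$ has $\rho_0\le\rho=f(\beta)\le\rho_0$, as claimed in Sec. 2.

Let $\rho_\infty=\min_b\rho(b)$. This is the value of a linear program, and by (4) it equals $\lim_{\beta\to\infty}f(\beta)$. An MDS defines a deterministic belief system, which has $s=0$. Also, $x_j+\sum_{i\in\partial j}x_i\ge1$ for every $j$ in every belief system. Thus a graph of maximum degree $\Delta$ has

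$$\frac1{\Delta+1}\le\rho_\infty\le\rho_0\le\rho_*.\tag{6}$$

Finally, let $C$ be the convex hull of the compact set of pairs $(\rho(b),s(b))$. The minimax theorem gives

$$\rho_0=\sup_{T>0}\min_{C}(\rho-Ts)=\min\{\rho:(\rho,s)\in C,\ s\ge0\}.\tag{7}$$

So there is a random belief system, taking finitely many values, with mean density $\rho_0$ and non-negative mean entropy.

### 3.2. Entropy cost of correlations

Let $K_j$ be the relative entropy of $b_j$ with respect to the product of its one-vertex marginals. Let $I_{ij}$ be the same quantity for $b_{ij}$. Explicitly,

$$K_j=h(x_j)+\sum_{i\in\partial j}h(x_i)-H(b_j),\qquad I_{ij}=h(x_i)+h(x_j)-H(b_{ij}).$$

Then

$$Ns(b)=\sum_jh(x_j)-\sum_jK_j+\sum_{(i,j)}I_{ij}.\tag{8}$$

Subadditivity gives $H(b_j)\le H(c_j)+\sum_{i\in\partial j}H(c_i\mid c_j)$, that is, $K_j\ge\sum_{i\in\partial j}I_{ij}$. Summing over $j$ counts every edge twice. With (8) and the concavity of $h$, we obtain

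$$\sum_{(i,j)}I_{ij}\ \le\ \frac12\sum_jK_j\ \le\ N\,[h(\rho(b))-s(b)].\tag{9}$$

Non-negative entropy thus limits the total distance of the beliefs from independence, whatever the loop structure of $G$. This information is absent from the linear program.

## 4. Belief-guided rounding algorithms

### 4.1. Low occupation density

We first recall the knapsack-cover rounding argument of [4–6].

**Lemma 2.** *Let $x'_i$ be the marginals of a belief system, and let $\lambda\ge1$. Occupy each vertex $i$ independently with probability $\min(1,\lambda x_i')$. Then each vertex is unsatisfied with probability at most $\lambda e^{1-\lambda}$.*

*Proof.* Fix $j$ and put $w_{j,j}=\theta$. Its constraint becomes $\sum_ic_iw_{i,j}\ge\theta$, with $i$ ranging over $\partial j\cup\{j\}$. The vertices of $F=\{i:\lambda x_i'\ge1\}$ are surely occupied, so we may assume that $\theta'=\theta-\sum_{i\in F}w_{i,j}$ is positive.

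Set $a_i=\min(1,w_{i,j}/\theta')$ and $X=\sum_{i\notin F}a_ic_i$. Every state satisfying $j$ has $X\ge1$. Averaging over the belief at $j$ gives $\sum_{i\notin F}a_ix_i'\ge1$. Conversely, $X\ge1$ satisfies $j$ once $F$ is occupied. Convexity gives $\lambda^{-a}\le1-a(1-1/\lambda)$ for $0\le a\le1$, so

$$\Pr(X<1)\le\lambda\,\mathbb E\lambda^{-X}\le\lambda\prod_{i\notin F}\big[1-(\lambda-1)a_ix_i'\big]\le\lambda e^{1-\lambda}.\qquad∎$$

Given belief systems $b$ and $b'$, with marginals $x$ and $x'$, construct a dominating set as follows.

1. Sample each vertex $i$ independently with probability $x_i$.
2. Draw a second, independent sample with probabilities $\min(1,\lambda x_i')$.
3. Occupy both samples, and then every vertex that is still unsatisfied.

Let $p_j$ be the probability that the first sample fails to satisfy $j$. The belief $b_j$ is supported on an event of probability $1-p_j$ under the product of its marginals. Jensen's inequality gives $K_j\ge-\ln(1-p_j)\ge p_j$.

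A vertex remains unsatisfied only if each sample separately fails to satisfy it. By Lemma 2 and (9), the expected density of the output, and hence also $\rho_*$, is at most

$$\rho(b)+\lambda\rho(b')+2\lambda e^{1-\lambda}\,[h(\rho(b))-s(b)].\tag{10}$$

**Theorem 1.** *For every weighted graph and every $\lambda\ge1$,*

$$\rho_0\le\rho_*\le\rho_0+\lambda\rho_\infty+2\lambda e^{1-\lambda}h(\rho_0).\tag{11}$$

*Write $\Lambda=\ln\ln(1/\rho_0)$. Uniformly over graphs, weights and thresholds,*

$$\rho_*/\rho_0\le\Lambda+\ln\Lambda+O(1)\qquad\text{as }\rho_0\to0,\tag{12}$$

$$\rho_*-\rho_0\le(2+o(1))\,\rho_\infty\ln\ln(1/\rho_\infty)\qquad\text{as }\rho_\infty\to0.\tag{13}$$

*Proof.* Choose $b'$ with $\rho(b')=\rho_\infty$, and average (10) over the random belief system supplied by (7). Concavity of $h$ and (6) give (11).

For (12), use $\rho_\infty\le\rho_0$ and $h(\rho_0)\le\rho_0(1+e^\Lambda)$, and take $\lambda=\Lambda+\ln\Lambda$.

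For (13), put $B=\ln(e/\rho_\infty)$. Steps 2 and 3 alone give

$$\rho_*\le\lambda\rho_\infty+\lambda e^{1-\lambda}.\tag{14}$$

With $\lambda=B$ this yields $\rho_0\le2B\rho_\infty$, and hence $h(\rho_0)\le2B^2\rho_\infty$. Therefore, for all $\lambda\ge1$,

$$\rho_*-\rho_0\le(\lambda+4\lambda e^{1-\lambda}B^2)\,\rho_\infty.\tag{15}$$

Now take $\lambda=2\ln B+\ln\ln B$. ∎

By (13), the estimate is asymptotically exact whenever linear programming is sufficiently inaccurate. Namely, $\rho_0/\rho_*\to1$ along any sequence of graphs with $\rho_\infty\to0$ and $\rho_*/\rho_\infty\gg\ln\ln(1/\rho_\infty)$.

The rounding itself does not require a lowest fixed point. Take any BP fixed point with $s\ge0$ and small density $\rho$, and use it for both $b$ and $b'$. Then (10) gives a dominating set of expected density at most $(1+o(1))\rho\ln\ln(1/\rho)$, with no decimation.

### 4.2. High occupation density

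With small weights, nearly every vertex may have to be occupied. The informative quantities are then $\alpha_*=1-\rho_*$ and $\alpha_0=1-\rho_0$.

**Theorem 2.** *Uniformly over graphs, weights and thresholds, as $\alpha_0\to0^+$,*

$$(1-o(1))\frac{\alpha_0}{2\ln(1/\alpha_0)}\le\alpha_*\le\alpha_0.$$

*Proof.* The upper bound is (6). For the lower bound, fix a belief system $b$ and $0<\eta<1$. Put $y_i=1-x_i$ and $\alpha=1-\rho(b)$. Call an edge *repulsive* if $b_{ij}(0,0)<\eta y_iy_j$.

The function $\phi(t)=t\ln t-t+1$ is non-negative and decreases on $[0,1]$. If $\pi$ is the product of the marginals of $b_{ij}$, then $I_{ij}=\sum_c\pi(c)\phi(b_{ij}(c)/\pi(c))$. So a repulsive edge has $I_{ij}\ge\phi(\eta)y_iy_j$, and (9) gives

$$\sum_{\text{repulsive}}y_iy_j\le N\,\frac{h(\alpha)-s(b)}{\phi(\eta)}.\tag{16}$$

Let $\tau_j=\sum_{i\in\partial j}w_{i,j}-\theta$. An empty vertex $j$ is satisfied exactly when its empty neighbors have total weight at most $\tau_j$. If $y_j>0$, averaging this condition over $b_j(\,\cdot\mid c_j=0)$ gives

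$$\eta\sum_{i:\,(i,j)\text{ not repulsive}}w_{i,j}\,y_i\le\tau_j.$$

Sample each vertex $i$ independently with probability $\eta^2y_i$. Discard a sampled vertex $j$ if the weight it receives from sampled vertices along non-repulsive edges exceeds $\tau_j$. Given that $j$ is sampled, this weight has mean at most $\eta\tau_j$. So $j$ is discarded with probability at most $\eta$, including when $\tau_j=0$.

Let $n$ vertices survive, spanning $m$ repulsive edges. Then

$$\mathbb En\ge(1-\eta)\eta^2\alpha N,\qquad\mathbb Em\le\eta^4\sum_{\text{repulsive}}y_iy_j.$$

Any set of survivors spanning no repulsive edge is the complement of a dominating set. Turán's theorem provides such a set of size at least

$$\frac{n^2}{n+2m}\ge2\eta n-\eta^2(n+2m),$$

where the left side is read as $0$ if $n=0$. Take expectations, insert (16), and average over the random belief system of (7). This gives

$$\alpha_*\ge(2-\eta)(1-\eta)\eta^3\alpha_0-\frac{2\eta^6h(\alpha_0)}{\phi(\eta)}.\tag{17}$$

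Choose $\eta^3=1/[2\ln(e/\alpha_0)]$. Then $2\eta^6h(\alpha_0)\le\eta^3\alpha_0$ and $\phi(\eta)\to1$, so $\alpha_*\ge(1-o(1))\eta^3\alpha_0$. ∎

### 4.3. Results on extremal graphs

We now show that the leading terms of (12) and (13) cannot be improved.

**Theorem 3.** *There are sequences of unweighted graphs with each of the following properties.*

*(a) The graphs are connected, $\rho_0\to0$, and $\rho_*/\rho_0\ge\Lambda-3\ln\Lambda-O(1)$.*

*(b) All loops are longer than a prescribed number $g$, $\rho_0\to0$, and $\rho_*/\rho_0\ge(1-o(1))\Lambda$.*

*(c) $\rho_\infty\to0$ and $\rho_*-\rho_0\ge(2-o(1))\rho_\infty\ln\ln(1/\rho_\infty)$.*

*Proof.* We start from a standard random set system (compare [13]). For an integer $L\ge6$, put

$$n=L^3,\qquad r=L^2,\qquad m=m(L)=L+\lceil L^3e^{L+3}\rceil.$$

Partition $n$ points into $L$ sets of size $r$, and add $m-L$ independent uniform $r$-subsets. A random $r$-subset avoids a given set of $L^2$ points with probability at least

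$$\Big(1-\frac1{L-1}\Big)^{L^2}\ge e^{-L^2/(L-2)}\ge e^{-L-3}.$$

The probability that some $L^2$ points meet all the sets is thus at most $n^{L^2}e^{-L^3}<1$. Fix a system $A_1,\dots,A_m$ for which this does not happen.

Define a graph $G(L,D)$ as follows. Each point has $D$ copies, all adjacent to a hub. The hub also has one pendant leaf. Each set $A_k$ has a test vertex, adjacent to the $rD$ copies of its points. A dominating set yields a set of points, no larger, that meets every $A_k$. It therefore has more than $L^2$ vertices.

Define a belief system $b$ in which the hub is occupied, the leaf and the test vertices are empty, and each copy has marginal $x=1/(rD)$. In the belief of a test vertex, exactly one uniformly chosen neighbor is occupied. All other beliefs are products. Every edge marginal is a product, so the beliefs are consistent and $I_{ij}=0$. A test vertex has $K_j=rD\,h(x)-\ln(rD)\le1$. By (8),

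$$N\rho(b)=L+1,\qquad Ns(b)\ge L\ln(rD)-m.\tag{18}$$

(a) Take $D=\lceil e^m\rceil$, so that $s(b)\ge0$. The leaf and the first $L$ test vertices have disjoint closed neighborhoods, so every belief system has size at least $L+1$. Thus $N\rho_0=N\rho_\infty=L+1$ and $\rho_*/\rho_0>L-1$. Since

$$\Lambda=\ln m+o(1)=L+3\ln L+O(1),$$

the claim follows. In this example (4) also shows that the lowest fixed point has $s\ge s(b)\ge0$ at every temperature.

(b) For large $d$ there are $d$-regular graphs with all loops longer than $g$ and MDS density at least $(1-o(1))\ln d/d$. Indeed, a large random regular graph has the second property with probability tending to one [14], and the first with probability bounded away from zero [15]. On such a graph with $N_1$ vertices, let $b_j$ occupy exactly one uniform vertex of $\partial j\cup\{j\}$. These beliefs are consistent and have $K_j\le1$. Their size is $N_1/(d+1)$ and their total entropy is at least $-N_1$.

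Next take a $D$-regular bipartite graph with all loops longer than $g$ and $k$ vertices on each side, and subdivide every edge. Occupy one side and leave the other empty. Give each subdivision vertex marginal $1/D$. Each vertex of the empty side sees exactly one uniform occupied neighbor, and all other beliefs are products. By (8), this system has size $2k$ and total entropy $k\ln D$.

Choose $D=\lceil\exp(d\lceil\ln d\rceil)\rceil$. Take disjoint copies of the two graphs so that the totals satisfy $N_1=kd\lceil\ln d\rceil$. The combined beliefs have non-negative entropy, so

$$N\rho_0\le(1+o(1))\frac{N_1}d,\qquad N\rho_*\ge(1-o(1))\frac{N_1\ln d}d.$$

By (6), $\Lambda\le\ln\ln(D+1)=(1+o(1))\ln d$, which proves (b).

(c) On $G(L,D)$ with $D=\lceil e^L\rceil$, change the beliefs as follows. Choose $p$ with $(1-p)^{rD}=1/m$. The neighbors of a test vertex are occupied independently with probability $p$, conditioned on at least one being occupied. Each copy now has marginal $x=p/(1-1/m)$, which we also use in the product beliefs.

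Relative entropy with respect to a product distribution is minimized by the product of the marginals. Hence a test vertex has $K_j\le-\ln(1-1/m)\le2/m$. The size is $nDx+1=L^2+O(L\ln L)$. The total entropy is at least $nDx\ln(1/x)-2=(1+o(1))L^3$.

Let $\ell$ be the largest integer with $m(\ell)\le L^2/2$, so $\ell=(2+o(1))\ln L$. Add $L$ disjoint copies of $G(\ell,1)$, carrying the beliefs of (18). They reduce the total entropy by at most $L^3/2$, so (5) applies and gives

$$N(\rho_*-\rho_0)\ge L(\ell^2-\ell-1)-O(L\ln L)=(1-o(1))L\ell^2.$$

Using the beliefs of (18) on every component gives $N\rho_\infty\le L(\ell+1)+L+1$. Finally, $N=e^{L+O(\ln L)}$, so $\ln\ln(1/\rho_\infty)=(1+o(1))\ln L$. ∎

### 4.4. Cost of computing the estimate

The accuracy of $\rho_0$ makes it hard to compute. There is a constant $C$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate the MDS size of unweighted graphs of degree at most $\Delta$ within a factor $\ln\Delta-C\ln\ln\Delta$ [16].

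**Corollary.** *On the same graphs, approximating $\rho_0$ within a factor $\ln\Delta-C'\ln\ln\Delta$ is NP-hard, for a suitable constant $C'$. A factor $\ln\Delta+O(\ln\ln\Delta)$ is achievable in polynomial time.*

*Proof.* For fixed $\Delta$, the linear program defining $\rho_\infty$ has polynomial size. By (6) and (15), $\rho_*\le\rho_0+C_1\rho_\infty\ln\ln\Delta$ for a constant $C_1$. Given a number $a$ with $\rho_0\le a\le\kappa\rho_0$, the number $a+C_1\rho_\infty\ln\ln\Delta$ lies between $\rho_*$ and $(\kappa+C_1\ln\ln\Delta)\rho_*$. This proves hardness. The algorithmic claim follows from (6) and (14) with $\lambda=\ln\Delta+\ln\ln\Delta$. ∎

## 5. Application: Sentence graphs

In the summarization model of [2], each sentence $i$ has a word-count vector $\vec S_i$. Sentences sharing a word are joined by an edge of weight

$$w_{i,j}=\frac{\vec S_i\cdot\vec S_j}{\|\vec S_i\|\,\|\vec S_j\|}.$$

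The thresholds used there are $0.6$, $0.8$ and $1$. Although cosine weights are far from arbitrary, they admit both worst cases.

**Theorem 4.** *Fix $0<\theta\le1$. There is a sequence of documents with $\rho_0\to0$ and*

$$\rho_*/\rho_0\ge\Lambda-3\ln\Lambda-O(1).$$

*There is another sequence with $\alpha_0\to0$ and*

$$\alpha_*=(1+o(1))\frac{\alpha_0}{2\ln(1/\alpha_0)}.$$

*Proof.* For the first sequence, take the set system of Sec. 4.3 with $L$ large, and put

$$D=\lceil e^m\rceil,\qquad u=8m,\qquad R=8mru,\qquad P=\lceil\theta R-u/2\rceil.$$

Make $R$ disjoint copies of the system, called chapters, and regard their points as words. Add two words $\mathsf X$ and $\mathsf Y$. The document contains:

- $P$ sentences consisting of $\mathsf X$ alone, and two consisting of $\mathsf Y$ alone;
- for each point, $D$ *topic sentences* consisting of that word and $\mathsf Y$;
- for each set $A_k$ in each chapter, one *test sentence*. It contains $\mathsf X$ once, each word of $A_k$ exactly $u$ times, and $R^2-ru^2-1$ further words that each occur only once in the document.

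A test sentence has norm $R$. Its similarity is $1/R$ to each $\mathsf X$-sentence and $u/(\sqrt2R)$ to each of its $rD$ neighboring topic sentences. Its total similarity to all other test sentences is at most

$$\frac{Rm+mru^2}{R^2}=\frac u{4R}.$$

Since $P/R+u/(4R)<\theta$, an empty test sentence needs an occupied neighboring topic sentence. Every dominating set therefore has more than $L^2$ sentences in each chapter, and $N\rho_*>RL^2$.

On the other hand, $P/R+u/(\sqrt2R)>\theta$. So the $\mathsf X$-sentences together with any one neighboring topic sentence satisfy a test sentence. The two $\mathsf Y$-sentences give every topic sentence weight $\sqrt2>\theta$.

We may therefore use beliefs as in (18). The one-word sentences are occupied, the test sentences are empty, and the topic sentences have marginal $1/(rD)$. Each test sentence sees exactly one uniform occupied topic neighbor, and all other beliefs are products. The size is $P+2+RL\le R(L+1)$, and the total entropy is at least $R[L\ln(rD)-m]\ge0$.

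By (5), $\rho_*/\rho_0>L-1$. Since $\ln N=m+O(L)$ and $1\le N\rho_0\le R(L+1)$, we again have $\Lambda=L+3\ln L+O(1)$.

For the second sequence, take $N$ sentences of $\lfloor(N-1)/\theta\rfloor$ distinct words each. One word is common to all sentences, and no other word is shared. Then $N-1$ occupied neighbors reach the threshold but $N-2$ do not. Hence $\alpha_*=1/N$.

Define $b_j$ as follows. With probability $y$, vertex $j$ is empty and all others are occupied. Otherwise $j$ is occupied and the others are independently empty with probability $y/(1-y)$. Each edge marginal gives probability $y$ to each mixed state and zero to $(0,0)$, so the beliefs are consistent. The neighbors are independent given $c_j$, so $K_j=\sum_iI_{ij}$. Equation (8) becomes

$$s(b)=h(y)-\frac{N-1}2\big[(1-2y)\ln(1-2y)-2(1-y)\ln(1-y)\big].$$

This is Bollobás's first-moment exponent for independent sets in random regular graphs [17]. The bracket equals $y^2+O(y^3)$. Thus $s(b)\ge0$ at $y=(2-\delta)\ln N/N$, for any fixed $0<\delta<2$ and large $N$.

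By (5), $\alpha_0\ge(2-o(1))\ln N/N$. Since $\alpha_*\to0$, inequality (17) with arbitrarily small fixed $\eta$ shows that $\alpha_0\to0$. Consequently

$$\frac{\alpha_0}{2\ln(1/\alpha_0)}\ge\frac{1-o(1)}N,$$

and Theorem 2 supplies the reverse inequality. ∎

## 6. Outlook

Evaluated at its lowest fixed points, the zero-entropy rule of [2] gives a lower bound on the MDS size of every weighted graph. We have found its worst-case error to leading order at both ends of the density range. Unless P = NP, this accuracy cannot be obtained efficiently on all graphs, although any fixed point with non-negative entropy can be rounded efficiently.

The low-density examples share one mechanism: many interchangeable vertices supply the entropy that pays for strong correlations in the beliefs. The documents that exploit it are artificial and very long. It would be useful to identify conditions on natural text under which $\rho_*/\rho_0$ stays bounded.

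Two quantitative questions also remain. The second-order term in the worst ratio is only located between $-3\ln\Lambda$ and $+\ln\Lambda$. The largest possible $\rho_*$ at an intermediate value, such as $\rho_0=0.2$, is not determined here.
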